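# FedTPDD: Federated Learning with Logarithmically Many Directional Derivatives and a Sharp Threshold at the $\ell_4$ Norm

Claude

*Autonomous unpublished manuscript*

**Abstract.** In FedMPDD, each client uploads $m$ random directional derivatives in place of a gradient in $\mathbb R^d$. Rostami and Kia claim that $m=O(\log d)$ preserves the $O(1/\sqrt K)$ rate of FedSGD. We show that this claim is false, and we determine the $\ell_q$ norms in which such a guarantee is possible. Our method, FedTPDD, keeps the client encoder and uses a sequential thresholding rule at the server. After $K$ rounds with $n$ participants, the $s$ largest entries of the gradient at its output have squared norm
$$O\Big(\tfrac1K+\sqrt{\tfrac{1+s\ln(ed/s)/m}{nK}}\Big).$$
This holds with high probability for all $s$ at once, without any sparsity assumption. Consequently, $O(\log^2 d)$ scalars per message attain the rate of uncompressed FedSGD in the $\ell_4$ norm, and $O(\log d)$ scalars attain it in every $\ell_q$ norm with $q>4$. For $2\le q<4$, order $d^{4/q-1}$ scalars suffice, and every protocol needs that many bits. In high dimension, we also prove that the displayed bound is optimal for each $s$ among protocols with memoryless clients.

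## I. Introduction

In federated learning (FL), a server and $N$ clients cooperate to solve
$$\min_{x\in\mathbb R^d} f(x)=\frac1N\sum_{i=1}^N f_i(x).$$
In each round of FedSGD [2], $n$ sampled clients upload stochastic gradients $g_i(x)$. Suppose that $f$ is $L$-smooth, the initial gap is at most $\Delta$, and the gradients have second moment at most $G^2$. Then $K$ rounds give an expected squared gradient norm of order $L\Delta/K+\sqrt{L\Delta G^2/(nK)}$ [3]. Each upload contains $d$ numbers.

FedMPDD [1] shortens the upload to $m$ inner products with random sign vectors. Its main result [1, Theorem 2] asserts a dimension-free $O(1/\sqrt K)$ rate with $m$ logarithmic in $d$. Section II gives a counterexample. The standard analysis of compressed SGD [3], [4] yields the FedSGD bound only with $G^2$ replaced by $(1+d/m)G^2$.

Earlier work reduces this dependence on $d$ in three ways. *Variance reduction and client memory*, as in MARINA [5], DASHA-PP [6] and SCAFCOM [7], confine it to lower-order terms. These methods are effective over long horizons, but their bounds are trivial when $nmK\le d$.

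*Structural assumptions* can make the dependence logarithmic. FetchSGD [8] and compressed-sensing SGD [9] decode linear sketches into sparse steps, as we do. They assume heavy coordinates or approximate sparsity along the whole trajectory. Zeroth-order methods have similarly exploited sparse gradients [10] and decaying Hessian spectra [11].

*Other stationarity measures* offer a third route. Xie, Bi and Liu [12] obtain logarithmic dimension dependence for $\|\nabla f\|_\infty$ under coordinatewise sub-Gaussian noise. Their result is the closest precedent for the case $s=1$ of ours. Through $\|y\|_4^2\le\|y\|_2\|y\|_\infty$, a guarantee of that kind gives only $\|\nabla f\|_4^2=\tilde O(K^{-1/4})$ for bounded gradients.

This paper proposes FedTPDD (**Fed**erated learning via **T**hresholded **P**rojected **D**irectional **D**erivatives), which controls all sparsity levels at the same output point. Our contributions are the following.

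- **Convergence at every sparsity level.** Theorem 1 bounds the $s$ largest gradient entries simultaneously for all $s$. The case $s=d$ is the corrected Euclidean rate of FedMPDD. More generally, $d$ can be replaced in that rate by the effective sparsity of the final gradient, up to a logarithm.
- **A threshold at $q=4$.** Polylogarithmic messages give $\|\nabla f\|_q^2=O(1/\sqrt K)$ for every $q\ge4$ (Corollary 1). For $q<4$ this is impossible, even with client memory (Proposition 2).
- **Matching lower bounds.** In high dimension, Theorem 1 is optimal up to a constant for each $s$, against arbitrary adaptive encoders on memoryless clients (Theorem 2). Unlike the compression lower bound in [13], ours does not fix the compressor.

Section II examines linear decoding. Section III presents FedTPDD, its convergence and its optimality, and Section IV concludes. All proofs are in the Appendix. We do not study privacy, the other subject of [1].

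## II. FL via Linearly Decoded Directional Derivatives

We write $\|\cdot\|$ for the Euclidean norm and $f^\star=\inf f$. The letters $c$ and $C$ denote positive universal constants.

**Definition 1 (Top-$s$ norm).** Let $y^{[s]}$ keep the $s$ entries of $y$ that are largest in magnitude and set the others to zero. Put $\|y\|_{(s)}=\|y^{[s]}\|$, with $\|y\|_{(0)}=0$.

Thus $\|\nabla f(x)\|_{(s)}$ is the largest derivative of $f$ along an $s$-sparse unit vector. It is the $\ell_\infty$ norm for $s=1$ and the Euclidean norm for $s=d$.

**Assumption 1 (Regularity).** The function $f$ is $L$-smooth, and $f(x_0)-f^\star\le\Delta$. Each round samples a fresh uniform set $\mathcal A_k$ of $n$ clients. Their stochastic gradients are conditionally independent and unbiased, and
$$\frac1N\sum_{i=1}^N\mathbb E\|g_i(x)\|^2\le G^2\qquad\text{for all } x\in X:=\{f\le f^\star+2\Delta\}.$$

These regularity conditions are weaker than those of [1], where every $f_i$ is smooth and the moment bound is global. Smoothness gives $\|\nabla f\|^2\le4L\Delta$ on $X$.

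In round $k$, client $i$ uploads $U_{k,i}^\top g_i(x_k)$. Here $U_{k,i}\in\{\pm1\}^{d\times m}$ has fresh independent uniform entries, which the server knows through a shared seed. FedMPDD steps along the average of the vectors $\frac1mU_{k,i}U_{k,i}^\top g_i(x_k)$. Started at $0$, it therefore stays in the span of the sampled directions.

**Proposition 1 (Failure of linear decoding).** *For every $d$, there is a convex instance with $x_0=0$, $f_i=f$ and exact gradients, in which $L$, $\Delta$ and $\sup\|\nabla f\|$ are at most $C$, with the following property. With probability at least $1-16nmK/d$, every point $x$ in the span of the $nmK$ sampled directions satisfies $\|\nabla f(x)\|_\infty\ge1$.*

This instance satisfies all assumptions of [1]. Fixing $n$ and a large $K$, and letting $d\to\infty$ with $m=O(\log d)$, contradicts [1, Theorem 2]. The error lies in [1, Lemma 2]: the Johnson–Lindenstrauss lemma controls $\|U^\top g\|$, but not $\|UU^\top g\|$.

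Proposition 1 applies to every step size and momentum rule, and even to the $\ell_\infty$ norm. The server must therefore leave the span of the sampled directions.

## III. FL via Thresholded Projected Directional Derivatives

Suppose the server holds $x$ fixed for a *block* of $t$ rounds and forms
$$\bar g=\frac1{tnm}\sum_{k=1}^t\sum_{i\in\mathcal A_k}U_{k,i}U_{k,i}^\top g_{k,i},\tag{1}$$
where $g_{k,i}$ is the gradient drawn by client $i$ in round $k$. The projection error is spread over all coordinates, so its top-$s$ norm can be small even when its Euclidean norm is large.

**Lemma 1 (Decoding error).** *For $x\in X$ and $1\le s\le d$,*
$$\mathbb E\|\bar g-\nabla f(x)\|_{(s)}^2\le\frac{\nu_s^2}{t},\qquad \nu_s^2:=\frac{42G^2}{n}\Big(1+\frac{4s\ln(ed/s)}m\Big).$$

The following heuristic explains the exponent four. Suppose the gradient has $s$ entries of size $a$. They become visible after about $G^2\ln d/(nma^2)$ rounds, whatever the value of $s$. A step on these entries gains about $sa^2/L$. The gain per round is thus proportional to $sa^4=\|\nabla f\|_4^4$.

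Since $a$ and $s$ are unknown and change along the trajectory, the server doubles its waiting time until it detects a descent direction. Growing a sample until a test succeeds is a familiar device [14]. Here it is coupled to the sparsity and the length of the step.

Fix $\delta\in(0,1)$, and let $r$ be the least odd integer with $r\ge\log_2(16/\delta)$. If $K<8r$, return $x_0$. Otherwise set $\gamma=3/4$ and
$$J=\Big\lfloor\log_2\frac K{8r}\Big\rfloor,\qquad \theta_j^2=8L\Delta\,2^{j-J},\qquad s_j=\max\{1\le s\le d:\ 288\,\theta_0\nu_s\le\theta_j^2\},$$
with $s_j=0$ if the set is empty. Define the seminorms
$$\mathcal N_\ell(y)=\max_{0\le j\le\ell}\frac{8\,\|y\|_{(s_j)}}{\gamma^{\ell-j}\theta_j}.$$

**Algorithm 1: FedTPDD**

1. Set $x\gets x_0$ and $\ell\gets0$. Repeat lines 2–5 as long as the next test fits within a total of $8r2^J\le K$ rounds.
2. **Test of order $\ell$.** Run $r$ blocks of $2^\ell$ rounds at $x$, and form $\bar g_1,\dots,\bar g_r$ by (1).
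3. **Select.** Let $\hat g$ be a vector $\bar g_a$ that minimizes the median over $a'$ of $\mathcal N_\ell(\bar g_a-\bar g_{a'})$.
4. **Step.** If $\|\hat g\|_{(s_j)}>(2-\gamma^{\ell-j})\theta_j$ for some $j\le\ell$, choose such a $j$ and set
$$x\gets x-\frac{\theta_j}{L}\,\frac{\hat g^{[s_j]}}{\|\hat g\|_{(s_j)}},\qquad \ell\gets0.$$
5. **Wait or stop.** Otherwise, set $\ell\gets\ell+1$ if $\ell<J$, and stop if $\ell=J$.
6. Output $\hat x=x$.

Line 3 is the robust selection rule of Nemirovski and Yudin, in the form given in [15]. Line 4 rechecks all lower levels, so that one point is certified at every level. The threshold of each level rises with $\ell$, which prevents a long wait from ending in a small step.

**Theorem 1 (Convergence bound of FedTPDD).** *Let Assumption 1 hold, and let $m\ge1$. With probability at least $1-\delta$, we have $\hat x\in X$ and, simultaneously for all $1\le s\le d$,*
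$$\|\nabla f(\hat x)\|_{(s)}^2\le C\Bigg(\underbrace{\frac{rL\Delta}{K}}_{\text{initial gap}}+\underbrace{\sqrt{\frac{rL\Delta G^2}{nK}}}_{\text{sampling}}+\underbrace{\sqrt{\frac{rL\Delta G^2}{nK}\cdot\frac{s\ln(ed/s)}{m}}}_{\text{projection}}\Bigg).\tag{2}$$

Let $R$ be the sum of the first two terms in parentheses. For fixed $\delta$, this is the rate of uncompressed FedSGD. Put $A=rL\Delta G^2/(nmK)$.

**Corollary 1 (Rates in every $\ell_q$ norm).** *On the event of Theorem 1, $\|\nabla f(\hat x)\|_q^2\le C_q(R+\Gamma_q)$ for all $q\in[2,\infty]$, where $C_q$ depends only on $q$ and*
$$\Gamma_q=\begin{cases}\sqrt{A\ln(ed)},&q>4,\\[2pt] \sqrt A\,\ln(ed),&q=4,\\[2pt] \min\Big\{\sqrt{A\,d^{4/q-1}},\ L\Delta\Big(\dfrac{A\ln(ed)}{(L\Delta)^2}\Big)^{1-2/q}\Big\},&2\le q<4.\end{cases}$$

**Remark 1 (The Euclidean norm).** Let $s^\star\ge1$ be the least number of coordinates that carry half of $\|\nabla f(\hat x)\|^2$. Since (2) holds for all $s$ at once, it applies to this random value:
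$$\|\nabla f(\hat x)\|^2\le2C\Big(R+\sqrt{A\,s^\star\ln(ed/s^\star)}\Big).$$
As $s^\star\ln(ed/s^\star)\le d$, for fixed $\delta$ this is never worse in order than the corrected rate of FedMPDD. In contrast to [8], [9], nothing is assumed about the trajectory, and no sparsity level is given to the algorithm.

**Remark 2 (Communication and computation).** Clients keep no state and compute exactly what they compute in FedMPDD. The server performs $O(r^2d\log d)$ additional operations per test.

To count bits, let the server supply the seeds. A client with gradient $g$ takes the least $\lambda\in\{G,2G,4G,\dots\}$ with $\lambda\ge\|g\|$. It rounds each of its $m$ scalars to a neighboring point of $\lambda\mathbb Z$, independently and without bias, as in [16]. It sends $\log_2(\lambda/G)$ and the $m$ signed integers in unary. The Appendix shows that Theorem 1 then holds with failure probability $2\delta$ and a hard cap of $O(m+\log(2nK/\delta))$ bits per message.

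### A. Optimality of FedTPDD

**Definition 2 (Memoryless $b$-bit protocol).** In each of $K$ rounds, the server assigns to each of the $n$ participants a query point and a map $\mathbb R^d\to\{0,1\}^b$. Both may be random and may depend on all messages from earlier rounds. The participant draws one stochastic gradient at the query point and uploads its image. The server then outputs an arbitrary point $\hat x$.

For $b=\infty$, the gradient itself is uploaded. This case also covers clients with memory, because the server can simulate their state.

**Theorem 2 (Matching lower bound).** *Let $G^2\ge5L\Delta$, $1\le b\le\infty$ and $d\ge2^{16}s^2nK$. For every memoryless $b$-bit protocol, there is an instance satisfying Assumption 1, with $f_i=f$, on which with probability at least $1/2$,*
$$\|\nabla f(\hat x)\|_{(s)}^2\ge c\,\min\Bigg\{L\Delta,\ \frac{L\Delta}K+\sqrt{\frac{L\Delta G^2}{nK}\Big(1+\frac{s\ln d}{b}\Big)}\Bigg\}.\tag{3}$$

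Fix $\delta$ and let $m\ge\ln(2nK)$, so that FedTPDD uses $b=O(m)$ bits. Then (3) matches (2) combined with $\|\nabla f(\hat x)\|^2\le4L\Delta$.

The inequality $\|y\|_q^2\ge s^{2/q-1}\|y\|_{(s)}^2$ transfers (3) to $\ell_q$. The choice $s=1$ shows that Corollary 1 is optimal for $q>4$. Using also $s=\lceil(L\Delta)^2/(A\ln(ed))\rceil$ shows that it is optimal for $q<4$ when $d\ge2^{16}(nmK)^3$.

The instance in Theorem 2 satisfies the moment bound on $X$, but not globally. The next result is a standard counting argument. It holds under the exact assumptions of [1] and allows client memory.

**Proposition 2 (No dimension-free rate below $q=4$).** *Suppose the server receives a total of $B\ge1$ bits, and $d\ge16B$. The clients may have memory and may know $f$ exactly. There is a convex instance with $f_i=f$, exact gradients and $\sup\|\nabla f\|\le G$, on which with probability at least $1/2$,*
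$$\|\nabla f(\hat x)\|_q^2\ge\tfrac14\min\{G^2,L\Delta\}\,(4B)^{2/q-1}\qquad\text{for all }q\ge2.$$

Take $n=1$, $G^2=L\Delta=1$ and $K=\lfloor d/(16b)\rfloor$. A dimension-free guarantee $\|\nabla f(\hat x)\|_q^2=O(1/\sqrt K)$ then forces $b=\Omega(d^{4/q-1})$. The table lists, up to constants, the message sizes at which the FedSGD rate is attained for all $K$.

| Norm | Scalars sufficient for FedTPDD | Bits necessary |
|---|---|---|
| $\ell_q$, $2\le q<4$ | $d^{4/q-1}$ | $d^{4/q-1}$ (all protocols) |
| $\ell_4$ | $\log^2d$ | $\log d$ (memoryless) |
| $\ell_q$, $4<q\le\infty$ | $\log d$ | $\log d$ (memoryless) |

## IV. Conclusion

Polylogarithmically many random directional derivatives preserve the FedSGD rate in $\ell_q$ exactly when $q\ge4$. Linear decoding fails in every such norm. A single thresholding rule attains the optimal high-dimensional rate for every $q\ne4$.

At $q=4$, the least sufficient message size remains open between $\log d$ and $\log^2d$. Our constants are not optimized, and we have not evaluated the method experimentally.

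## Appendix: Details and Proofs

### Proof of Proposition 1

Fix a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,0]$ and $\varphi'=1$ on $[1/2,\infty)$. Set
$$f(x)=\varphi\big(\sqrt{1+\|x\|^2}-2\langle e_1,x\rangle\big).$$
The inner function is convex, with gradient norm at most $3$ and Hessian norm at most $1$. Hence $f$ has the stated regularity.

Let $\Pi$ be the orthogonal projector onto the span of the directions. The coordinates are exchangeable, so $\mathbb E\|\Pi e_1\|^2=\mathbb E\operatorname{tr}\Pi/d\le nmK/d$. By Markov's inequality, $\|\Pi e_1\|\le1/4$ with the stated probability.

On this event, every $x$ in the span has $|\langle e_1,x\rangle|\le\|x\|/4$. The argument of $\varphi$ is then at least $1/2$, and $\partial_1f(x)\le1-2=-1$. ∎

### Proof of Lemma 1, with or without rounding

Let $z\sim\mathcal N(0,I_d)$ and $w^2=\mathbb E\|z\|_{(s)}^2$. Jensen's inequality gives
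$$e^{w^2/(4s)}\le\frac1s\sum_{l=1}^d\mathbb Ee^{z_l^2/4}=\frac{\sqrt2\,d}s,$$
so $w^2\le4s\ln(ed/s)$.

We have $\operatorname{sign}(z)=\sqrt{\pi/2}\;\mathbb E[z\mid\operatorname{sign}(z)]$. Hence, for independent uniform sign vectors $u_a$ and fixed scalars $c_a$, Jensen's inequality gives
$$\mathbb E\Big\|\sum_ac_au_a\Big\|_{(s)}^2\le\frac\pi2w^2\sum_ac_a^2.\tag{4}$$

Index the $M=tnm$ directions in the block by $a$, and let $g_a$ be the gradient measured along $u_a$. The gradients are independent of the directions, and $\mathbb E\sum_a\|g_a\|^2\le MG^2$. The error has three parts.

*Sampling.* Sampling clients without replacement has no larger variance than sampling with replacement. The rounds are independent, so
$$\mathbb E\Big\|\frac1M\sum_ag_a-\nabla f(x)\Big\|^2\le\frac{G^2}{nt}.$$

*Projection.* We use the usual decoupling argument [17, §6.1]. Let $D$ be an independent diagonal matrix with independent fair $0/1$ entries. Since $u_au_a^\top-I$ has zero diagonal, it equals $4\,\mathbb E_D[Du_au_a^\top(I-D)]$. With $c_a=u_a^\top(I-D)g_a$, Jensen's inequality gives
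$$\mathbb E\Big\|\sum_a(u_au_a^\top-I)g_a\Big\|_{(s)}^2\le16\,\mathbb E\Big\|\sum_ac_aDu_a\Big\|_{(s)}^2.$$
Given $D$ and the gradients, the families $(c_a)$ and $(Du_a)$ are independent. Also $\|Dy\|_{(s)}\le\|y\|_{(s)}$ and $\mathbb Ec_a^2=\mathbb E\|g_a\|^2/2$. By (4), the right side is at most $4\pi w^2MG^2$.

*Rounding.* Given the gradients and directions, the rounding errors $\zeta_a$ are independent and centered, and $|\zeta_a|\le\lambda_a$. Here $\lambda_a$ depends only on $g_a$, and $\lambda_a^2\le G^2+4\|g_a\|^2$.

Draw conditionally independent signs $\epsilon_a$ with means $\zeta_a/\lambda_a$. Given only the gradients and directions, these are independent fair signs. Jensen's inequality and (4) give
$$\mathbb E\Big\|\sum_a\zeta_au_a\Big\|_{(s)}^2\le\mathbb E\Big\|\sum_a\lambda_a\epsilon_au_a\Big\|_{(s)}^2\le\frac{5\pi}2w^2MG^2.$$

The projection and rounding sums enter $\bar g$ with the factor $1/M$. By the triangle inequality in $L^2$, the mean squared error is at most
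$$\frac{G^2}{nt}\Big(1+\big(\sqrt{4\pi}+\sqrt{5\pi/2}\big)\frac w{\sqrt m}\Big)^2\le\frac{42G^2}{nt}\Big(1+\frac{w^2}m\Big).\qquad∎$$

### Proof of Theorem 1

If $K<8r$, the claim follows from $\|\nabla f(x_0)\|^2\le2L\Delta$. Assume $K\ge8r$.

For a test of order $\ell$ at $x$, define its *weight* and *error* by
$$\mu=2^{\ell-J},\qquad \mathcal E=\mathcal N_\ell(\hat g-\nabla f(x)).$$
Call the test *accurate* if $\mathcal E\le1$. The round budget permits a total weight of $8$.

**Step 1: the error of one test.** Condition on the past and suppose $x\in X$. If $s_j\ge1$, its definition gives $\nu_{s_j}^2\le2^j\theta_j^2/288^2$. By Lemma 1, each block satisfies
$$\mathbb E\,\mathcal N_\ell(\bar g_a-\nabla f(x))^2\le\frac{64}{288^2}\sum_{j\le\ell}(2\gamma^2)^{-(\ell-j)}\le\frac{64\cdot9}{288^2}=\frac1{144}.$$
For $u\ge1$, call a block good if its error in $\mathcal N_\ell$ is at most $u/3$. The blocks are independent, and each is bad with probability at most $(4u)^{-2}$.

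Suppose most blocks are good. Then each good block has median distance at most $2u/3$, and hence so does $\hat g$. Two majorities intersect, so $\hat g$ is within $2u/3$ of a good block, and $\mathcal E\le u$. Therefore
$$\mathbb P(\mathcal E>u)\le2^r(4u)^{-r}=(2u)^{-r}.$$
Integrating gives $\mathbb E[\mathcal E\,\mathbf 1\{\mathcal E>1\}]\le2^{1-r}\le\delta/8$.

Let $W$ be the sum of $\mu\,\mathcal E\,\mathbf 1\{\mathcal E>1\}$ over all tests run at points of $X$. The past determines whether a test is run, as well as its point and weight. Thus $\mathbb EW\le8\cdot\delta/8$, and $W<1$ with probability at least $1-\delta$. The rest of the proof is deterministic and assumes $W<1$.

**Step 2: descent.** Consider a step at level $j$, and put $v=\hat g^{[s_j]}/\|\hat g\|_{(s_j)}$. This is an $s_j$-sparse unit vector with $\langle\hat g,v\rangle>\theta_j$. Hence $\langle\nabla f(x),v\rangle\ge\theta_j(1-\mathcal E/8)$. By smoothness, the new point $x^+$ satisfies
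$$f(x^+)-f(x)\le\frac{\theta_j^2}L\Big(\frac{\mathcal E}8-\frac12\Big)=\Delta\,2^{j-J}(\mathcal E-4).$$

A step after an accurate test therefore decreases $f$ by at least $3\Delta2^{j-J}$. Any other step increases $f$ by at most $\Delta\mu\mathcal E$. By induction, the accumulated increase is at most $\Delta W<\Delta$, and all iterates lie in $X$. In particular, the steps after accurate tests decrease $f$ by at most $2\Delta$ in total.

**Step 3: long waits end in long steps.** An *epoch* is the sequence of tests of orders $0,1,\dots,\ell$ run at one iterate. Its total weight is less than $2\cdot2^{\ell-J}$. Call an epoch that ends in a step *clean* if its last two tests are accurate (its only test, if $\ell=0$).

We claim that the step ending a clean epoch has level $j=\ell$. Suppose $j<\ell$. The test of order $\ell-1$ was accurate and produced no step, so
$$\|\nabla f(x)\|_{(s_j)}\le\big(2-\tfrac78\gamma^{\ell-1-j}\big)\theta_j.$$
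The test of order $\ell$ was accurate and produced a step at level $j$, so
$$\|\nabla f(x)\|_{(s_j)}>\big(2-\tfrac98\gamma^{\ell-j}\big)\theta_j=\big(2-\tfrac{27}{32}\gamma^{\ell-1-j}\big)\theta_j.$$
These bounds contradict each other, because $27/32<7/8$.

**Step 4: the budget suffices.** At any time, the weight used splits into three parts.

- By Steps 2 and 3, the sum of $2^{\ell-J}$ over clean epochs is at most $2/3$. Their total weight is at most $4/3$.
- Every other completed epoch contains an inaccurate test carrying at least a quarter of its weight. These epochs have total weight at most $4W<4$.
- The current epoch, including its next test, has weight less than $2$.

The sum is less than $8$, so the next test always fits. The algorithm therefore stops in line 5, after a test of order $J$. That test has weight $1$, and it is accurate because $W<1$. It produced no step, so
$$\|\nabla f(\hat x)\|_{(s_j)}\le2\theta_j\qquad(0\le j\le J).\tag{5}$$

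**Step 5: all values of $s$.** Extend the formula for $\theta_j$ to all $j\ge0$. Given $s$, let $j\ge0$ be least with $\theta_j^2\ge288\,\theta_0\nu_s$. Then $\theta_j^2\le\theta_0^2+576\,\theta_0\nu_s$.

If $j\le J$, then $s\le s_j$ and (5) applies. If $j>J$, then $\|\nabla f(\hat x)\|^2\le4L\Delta\le\theta_j^2$. In both cases,
$$\|\nabla f(\hat x)\|_{(s)}^2\le4\theta_0^2+2304\,\theta_0\nu_s.$$
Finally, $16r2^J>K$ gives $\theta_0^2<128\,rL\Delta/K$, which proves (2). ∎

### Proof of Corollary 1

The cases $q=2$ and $q=\infty$ follow directly from (2) and $\hat x\in X$. Let $2<q<\infty$ and $y=\nabla f(\hat x)$. The entries of $y$ of ranks $s,\dots,2s-1$ have magnitude at most $\|y\|_{(s)}/\sqrt s$. Summing over powers of two $s\le d$ gives
$$\|y\|_q^2\le\Big(\sum_s\big(s^{2/q-1}\|y\|_{(s)}^2\big)^{q/2}\Big)^{2/q}.$$

Insert $\|y\|_{(s)}^2\le CR+C\min\{L\Delta,\sqrt{As\ln(ed/s)}\}$ and apply Minkowski's inequality. The terms containing $R$ form a geometric series and contribute $C_qR$. Each remaining term is at most $Cs^{2/q-1/2}\sqrt{A\ln(ed/s)}$.

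- For $q>4$, these terms decay geometrically and contribute $C_q\sqrt{A\ln(ed)}$.
- For $q=4$, there are at most $1+\log_2d$ terms, and they contribute $C\sqrt A\ln(ed)$.
- For $q<4$, summing down from the largest $s$ gives $C_q\sqrt A\,d^{2/q-1/2}$.

For the second bound when $q<4$, put $\bar s=(L\Delta)^2/(A\ln(ed))$. Each remaining term is also at most $CL\Delta\,s^{2/q-1}\min\{1,\sqrt{s/\bar s}\}$. This decays geometrically on both sides of $\bar s$, so the total is at most $C_qL\Delta\,\bar s^{\,2/q-1}$. ∎

### Proof of the bit bound in Remark 2

Lemma 1 covers rounding, so Theorem 1 holds for rounded messages. It remains to bound their length. With $Y_a=u_a^\top g/\lambda$, a message has at most
$$1+\log_2(\lambda/G)+\sum_{a=1}^m(|Y_a|+3)$$
bits.

Put $\delta'=\delta/(2nK)$. Given $g$, the $Y_a$ are independent, and $\mathbb Ee^{|Y_a|}\le2e^{1/2}\le e^2$. Hence $\sum_a|Y_a|\le2m+\ln(1/\delta')$ except with probability $\delta'$. In a round at a point of $X$, the probability that some participant has $\|g\|^2>G^2/\delta'$ is at most $n\delta'$.

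A union bound shows that, with probability at least $1-\delta$, every message sent at a point of $X$ has at most $5m+2+2\ln(1/\delta')$ bits. On the event $W<1$, all iterates lie in $X$. Imposing this cap therefore adds at most $\delta$ to the failure probability. ∎

### Proof of Theorem 2

We follow the chain method of [18] and the rarely informative oracle of [19]. Our links hide sparse codewords. The gates between links ignore small dense perturbations, which keeps the gradient large in a top-$s$ norm.

Take $x_0=0$. Put $S=16s$, $Z=\lceil4\sqrt d\,\rceil$, and
$$\kappa=\Big\lfloor\frac{2s\log_2d}b\Big\rfloor,\qquad T=\min\Bigg\{K+1,\ \Bigg\lceil2\sqrt{\frac{L\Delta\,nK}{G^2(\kappa+1)}}\,\Bigg\rceil\Bigg\}.$$
Then $T\le2\sqrt{nK}$ and $TSZ\le256\,s\sqrt{nKd}\le d$. We use $T$ disjoint coordinate blocks $x^1,\dots,x^T\in\mathbb R^{SZ}$. The function will not depend on the other coordinates.

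**Step 1: the code.** Split $\mathbb R^{SZ}$ into $S$ groups of $Z$ coordinates. Consider the unit vectors with exactly one nonzero entry, equal to $1/\sqrt S$, in each group. Each of them agrees in more than $S/2$ groups with at most $2^SZ^{S/2}$ such vectors. Greedy selection gives a set $\mathcal C$ with pairwise distances at least $1$ and
$$|\mathcal C|\ge(Z/4)^{S/2}\ge d^{4s}.$$
Draw $v_1,\dots,v_T$ independently and uniformly from $\mathcal C$.

Let $\alpha=1/(8\sqrt S)$. Define $\operatorname{soft}(y)_l=\operatorname{sign}(y_l)(|y_l|-\alpha)_+$ and $\rho(y)=\|\operatorname{soft}(y)\|$. Say that $y$ *hits* $v$ if $\rho(y-v)<1/4$.

If $y$ hits $v$, the restriction of $y-v$ to any $2S$ coordinates has norm less than $1/4+\sqrt2/8<1/2$. Restricting to the union of two supports shows that a point hits at most one codeword.

**Step 2: the function.** Fix a smooth nonincreasing $\phi$ that equals $1$ on $(-\infty,1/64]$ and $0$ on $[1/16,\infty)$. Fix a smooth $\psi:\mathbb R\to[0,6]$ with $0\le\psi'\le1$, $\psi'=1$ on $[-2,2]$, and $\psi'=0$ outside $[-3,3]$. Put $\Phi(y)=\phi(\rho(y)^2)$ and
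$$h_t(x)=\Phi(x^{t-1}-v_{t-1})\,\psi(\langle v_t,x^t\rangle),\qquad F(x)=\sum_{t=1}^T\Big(\tfrac12\|x^t\|^2-h_t(x)\Big).$$
For $t=1$ the factor $\Phi$ is replaced by $1$, and we set $h_{T+1}=0$.

The gradient $\nabla\Phi(y)=2\phi'(\rho(y)^2)\operatorname{soft}(y)$ is bounded and Lipschitz with universal constants, because $\operatorname{soft}$ is $1$-Lipschitz. The same holds for each $\nabla h_t$. Links of the same parity involve disjoint blocks. Hence there is a universal $c_1\ge1$ such that $F$ is $c_1$-smooth and $\|\nabla h_t\|\le c_1$. Also $F(0)-\inf F\le6T$.

We claim that
$$x^T\text{ does not hit }v_T\quad\Longrightarrow\quad\|\nabla F(x)\|_{(S)}\ge1/8.\tag{6}$$
Let $t$ be the first index with $\rho(x^t-v_t)>1/8$, and put $y=x^t-v_t$. The factor $\Phi$ in $h_t$ equals $1$. Block $t$ of $\nabla F$ is therefore
$$x^t-\psi'(\langle v_t,x^t\rangle)\,v_t+\omega\operatorname{soft}(y),$$
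where $\omega\ge0$, and $\omega=0$ if $\rho(y)\ge1/4$. There are two cases.

- Suppose $|\langle v_t,x^t\rangle|\le2$. The block equals $y+\omega\operatorname{soft}(y)$, whose entries dominate those of $y$ in magnitude. If at least $S$ entries of $y$ exceed $\alpha$ in magnitude, then $\|y\|_{(S)}\ge1/8$. Otherwise $\|y\|_{(S)}\ge\rho(y)>1/8$.
- Suppose $|\langle v_t,x^t\rangle|>2$. Then $\rho(y)\ge|\langle v_t,y\rangle|-\alpha\|v_t\|_1>7/8$, so $\omega=0$. The inner product of the block with the $S$-sparse unit vector $v_t$ exceeds $1$ in magnitude.

This proves (6).

**Step 3: the oracle.** Let $P(x)$ be the largest $t$ such that $x^t$ hits $v_t$, or $0$ if there is none. Then $\nabla h_t(x)=0$ for $t\ge P(x)+2$. Put $p=L\Delta/(TG^2)\le1$. For each query, draw a fresh coin $\xi\sim\mathrm{Bernoulli}(p)$ and return
$$\tilde g(x)=(x^1,\dots,x^T,0)-\sum_{t\le P(x)}\nabla h_t(x)-\frac\xi p\nabla h_{P(x)+1}(x).\tag{7}$$
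This is unbiased for $\nabla F(x)$, with variance at most $c_1^2/p$.

Set $\theta^2=L\Delta/(6c_1^2T)$, and give every client
$$f(x)=\frac{c_1\theta^2}LF\Big(\frac{Lx}{c_1\theta}\Big),\qquad g_i(x)=\theta\,\tilde g\Big(\frac{Lx}{c_1\theta}\Big).$$
Then $f$ is $L$-smooth and has gap at most $\Delta$. On $X$, we have $\mathbb E\|g_i\|^2\le4L\Delta+G^2/6\le G^2$. Thus Assumption 1 holds. From now on we describe queries in the coordinates of $F$.

**Step 4: each link needs many informative messages.** Number the rounds $1,\dots,K$, and treat the output as a query in round $K+1$. Call a query in the first $K$ rounds *lucky* if its coin equals $1$. Let $\tau_t$ be the first round containing a query with $P\ge t$, or $\infty$ if there is none. In particular, $\tau_0=1$.

Let $E_t$ be the event that $\tau_t<\infty$ and rounds $\tau_{t-1},\dots,\tau_t-1$ contain at most $\kappa$ lucky queries.

Fix the protocol's randomness, all coins, and $v_1,\dots,v_{t-1}$. Before round $\tau_t$, every query has $P\le t-1$, so its value of $P$ can be computed from the fixed data. By (7), its answer can also be computed, unless the query is lucky and has $P=t-1$. Such exceptional queries occur in round $\tau_{t-1}$ or later. On $E_t$, at most $\kappa$ of them precede round $\tau_t$.

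For each list of $\kappa$ messages, simulate the protocol as follows. Compute $P$ from $v_1,\dots,v_{t-1}$ alone. Answer the exceptional queries by successive messages from the list, and by a default message once the list is exhausted.

There are $2^{b\kappa}\le d^{2s}$ lists, or just one if $\kappa=0$. The simulations thus produce at most $(nK+1)d^{2s}$ query points, none of which depends on $v_t,\dots,v_T$. On $E_t$, one simulation reproduces the true queries through round $\tau_t$. Some simulated point then hits some $v_{t'}$ with $t'\ge t$. By Step 1,
$$\mathbb P(E_t)\le\frac{(nK+1)d^{2s}\,T}{d^{4s}},\qquad \mathbb P\Big(\bigcup_{t=1}^TE_t\Big)\le\frac{8(nK)^2}{d^2}<\frac14.$$

**Step 5: conclusion.** Suppose no $E_t$ occurs and the output has $P=T$. Then each of the $T$ disjoint intervals $[\tau_{t-1},\tau_t)$ contains at least $\kappa+1$ lucky queries. This is impossible if $T=K+1$. Otherwise, Markov's inequality bounds its probability by
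$$\frac{p\,nK}{T(\kappa+1)}=\frac{L\Delta\,nK}{G^2T^2(\kappa+1)}\le\frac14.$$

Hence, with probability at least $1/2$, (6) applies at the output and
$$\|\nabla f(\hat x)\|_{(s)}^2\ge\frac1{16}\|\nabla f(\hat x)\|_{(S)}^2\ge\frac{\theta^2}{1024}=\frac{L\Delta}{6144\,c_1^2\,T}.$$
By averaging, the same holds for some fixed choice of $v_1,\dots,v_T$. The definition of $T$ and the inequality $\kappa+1\ge\frac12(1+s\ln d/b)$ give (3). ∎

### Proof of Proposition 2

Put $S=16B$, $H^2=\min\{G^2,L\Delta\}$ and $a=H/(L\sqrt S)$. Let $\chi$ be the Huber function with $\chi(0)=0$ and $\chi'(t)=L\max\{-a,\min\{t,a\}\}$. Draw $v$ uniformly from $\{\pm a\}^S$, take $x_0=0$, and set
$$f(x)=\sum_{l=1}^S\chi(\langle e_l,x\rangle-v_l).$$
This function is convex and $L$-smooth. It satisfies $\|\nabla f\|\le H\le G$ and $f(0)-f^\star=H^2/(2L)\le\Delta$.

Call coordinate $l$ *wrong* at $x$ if $\langle e_l,x\rangle v_l\le0$. At a wrong coordinate, $|\partial_lf(x)|=H/\sqrt S$. By Hoeffding's inequality, a fixed $x$ has fewer than $S/4$ wrong coordinates with probability at most $e^{-S/8}=e^{-2B}$.

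Once the protocol's randomness is fixed, there are at most $2^B$ possible outputs. Since $2^Be^{-2B}<1/2$, the output has at least $4B$ wrong coordinates with probability at least $1/2$. On this event,
$$\|\nabla f(\hat x)\|_q^2\ge(4B)^{2/q}\,\frac{H^2}{16B}.$$
Averaging over $v$ gives a fixed instance with the same guarantee. ∎
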